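\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\def\hb{\hat{\beta}}
\def\E{\mathbb{E}}

\title{A short proof of the PAC binary search guarantee for Outer Loop Link Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station adjusts its transmission rate by an offset learned from packet acknowledgements. Saishankar and Kalyani search for this offset by bisection, and their main theorem gives a number $N$ of packets per step for a Probably Approximately Correct (PAC) guarantee. We prove the guarantee, with the same $N$ and the same hypotheses, by one application of Markov's inequality and a union bound. No tail bound is quoted, no parameter is optimized, and one line covers both kinds of error. As in the original proof, the guarantee is that the search makes no wrong elimination, so that an offset within $\epsilon$ of the target survives. The original wording also suggests that a single such offset can be named, and we show that this is false. We prove that switching between two adjacent offsets does reach accuracy $\epsilon$, with a slightly larger $N$.
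\end{abstract}

\section{Introduction}
A cellular base station chooses a transmission rate from channel reports that may be biased or stale. Outer Loop Link Adaptation (OLLA) corrects the choice by an integer offset. Its only input is whether each packet was decoded (ACK) or not (NACK), and its aim is a prescribed decoding probability $\beta$.

Saishankar and Kalyani \cite{sk} treat the offsets as the arms of a Multi-Armed Bandit (MAB). Larger offsets are decoded less often, so the arms can be searched by bisection. Theorem 1 of \cite{sk} gives the number of packets to spend on each comparison of this PAC Binary Search (PBS). Its proof separates two kinds of error. For each it quotes a large deviation bound, passes to a worst-case arm by monotonicity of the binomial tail, and solves for the sample size.

The search problem is older. Karp and Kleinberg \cite{kk} posed it for a sorted list of coins, taking a pair of neighbouring coins as the answer. Bisection with repeated queries and a union bound is the baseline there and in Gretta and Price \cite{gp}. Both papers go on to algorithms that use asymptotically fewer samples and need longer analyses.

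The binomial tail bound of Chernoff and Hoeffding \cite{chernoff,hoeffding} has many proofs, five of which are collected by Mulzer \cite{mulzer}. The shortest we know is the likelihood ratio argument of Chen \cite{chen} and of Morin, Mulzer and Reddad \cite{mmr}. Combined with the union bound, it is the closest predecessor of our proof.

We shorten that route by taking the likelihood ratio against the edge of the tolerance band instead of the unknown mean of the arm. The unknown mean then appears in a single linear expression. This device is classical in one-sided testing \cite{wald} and is standard in testing by betting \cite{wr}, and we claim no new concentration inequality. The paper contributes the following.
\begin{itemize}
\item A self-contained proof of the PBS guarantee with one displayed estimate (Theorem~\ref{main}).
\item Guarantees for the final selection: one for the last two arms with the same $N$ (Corollary~\ref{select}), and one for switching between them (Theorem~\ref{switch}).
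\item A proof that the guarantee cannot be upgraded to naming one $\epsilon$-accurate arm (Proposition~\ref{no}).
\end{itemize}

\subsection{Brief Outline}
Section~\ref{model} gives the model and Section~\ref{mab} recalls the algorithm. Section~\ref{proofsec} opens with the short proof, which uses nothing that comes after it, and then treats the final selection. Section~\ref{other} compares the proof with earlier ones.

\section{System Model}\label{model}
We keep the model of \cite{sk}. The arms are the offsets $l\in\{-L,\dots,L\}$, where $L\geq1$. A pull of arm $l$ returns ACK with an unknown probability $\beta_l$, independently of all other pulls, and
\begin{align}
\beta_{-L}\geq\beta_{-L+1}\geq\dots\geq\beta_L. \label{eq:order}
\end{align}
The target $\beta$, the tolerance $\epsilon$ and the risk $\delta$ satisfy $0<\epsilon<\min(\beta,1-\beta)$ and $0<\delta<1$. Arm $l$ is \emph{good} if $|\beta_l-\beta|\leq\epsilon$ and \emph{bad} otherwise. As in \cite[Sec.~II]{sk}, some arm is assumed to be good. We write
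\begin{align}
k=\log_2(2L+1),\qquad D(q)=\beta\ln\frac{\beta}{q}+(1-\beta)\ln\frac{1-\beta}{1-q}.
\end{align}
The relative entropy $D(q)$ is positive for $q\neq\beta$.

\section{Outer Loop Link Adaptation as a Binary Search}\label{mab}
Algorithm~\ref{pbs} is Algorithm 2 of \cite{sk}, whose variables are $l_{low}=a+1$ and $l_{high}=b-1$. The tie $\hb_l=\beta$ is left unspecified there. We fix a rule, but Theorem~\ref{main} and Corollary~\ref{select} hold however ties are broken.

\begin{algorithm}[h]
\caption{PAC Binary Search of \cite{sk}}\label{pbs}
\begin{algorithmic}[1]
\State Set $a=-L-1$ and $b=L+1$. The \emph{candidates} are the arms strictly between $a$ and $b$.
\While{there are at least two candidates}
\State Pull a median candidate $l$ a total of $N$ times, and let $\hb_l$ be the fraction of ACKs.
\State If $\hb_l\geq\beta$, set $a=l$, eliminating the arms below $l$.
\State If $\hb_l<\beta$, set $b=l$, eliminating the arms above $l$.
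\EndWhile
\end{algorithmic}
\end{algorithm}

The arms that have not been eliminated, namely those in $[a,b]$, are said to \emph{survive}. A pass through the loop is a \emph{round}. A round is \emph{wrong} if it sets $a=l$ although $\beta_l<\beta-\epsilon$, or sets $b=l$ although $\beta_l>\beta+\epsilon$. These are Cases 1 and 2 of the proof in \cite{sk}, which consists of showing that its $N$ suffices to avoid them with probability $1-\delta$.

\section{Proposed Proof of the PAC Guarantee}\label{proofsec}
\begin{thm}\label{main}
Let $N$ be an integer with
\begin{align}
N\geq N_0=\max\left(\frac{\ln(k/\delta)}{D(\beta-\epsilon)},\ \frac{\ln(k/\delta)}{D(\beta+\epsilon)}\right). \label{eq:N}
\end{align}
Then, with probability at least $1-\delta$, no round of PBS is wrong and a good arm survives.
\end{thm}

\begin{proof}
Consider a round that tests a bad arm $l$, and condition on the earlier rounds. Let $q$ be whichever of $\beta\pm\epsilon$ lies between $\beta_l$ and $\beta$. Give each ACK the weight $x=\beta/q$ and each NACK the weight $y=(1-\beta)/(1-q)$. The product of the $N$ independent weights is $W=(x^{\hb_l}y^{1-\hb_l})^N$.

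Since $x-y$ has the sign of $\beta-q$, both $tx+(1-t)y$ and $x^ty^{1-t}$ increase as $t$ moves in the direction from $q$ to $\beta$. In that direction $\beta_l$ comes before $q$, and in a wrong round $\hb_l$ comes at or after $\beta$. Markov's inequality therefore gives
\begin{align}
(x^\beta y^{1-\beta})^N\,P(\text{wrong})\leq\E W=\big(\beta_lx+(1-\beta_l)y\big)^N\leq\big(qx+(1-q)y\big)^N=1. \label{eq:key}
\end{align}
As $x^\beta y^{1-\beta}=e^{D(q)}$, the round is wrong with probability at most $e^{-ND(q)}\leq\delta/k$.

Every round starts with at least two candidates and keeps at most half of them, so there are at most $k$ rounds. By the union bound, none is wrong with probability at least $1-\delta$. A good arm then survives each round: if the tested arm is good it survives, and if it is bad then by \eqref{eq:order} only bad arms are eliminated.
\end{proof}

For the rest of this section put $\delta_1=\max_{q=\beta\pm\epsilon}e^{-ND(q)}$. Condition \eqref{eq:N} says exactly that $k\delta_1\leq\delta$.

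\subsection{Selecting the Final Arm}
PBS may stop with one candidate untested. The \emph{completed} search spends one more round on that candidate, so it always ends with $b=a+1$. It can take $\lfloor k\rfloor+1>k$ rounds, but the same $N$ is enough.

\begin{cor}\label{select}
Let $N\geq N_0$. With probability at least $1-\lfloor k\rfloor\delta_1\geq1-\delta$, no round of the completed search is wrong. In that case one of $a$ and $a+1$ is a good arm, and the selected arm $l^*=\max(a,-L)$ satisfies
\begin{align}
\beta_{l^*}\geq\beta-\epsilon,\qquad \beta_l\leq\beta+\epsilon\quad\text{for all } l>l^*. \label{eq:select}
\end{align}
\end{cor}

\begin{proof}
Let $m=\lfloor k\rfloor$. Call a round \emph{risky} if it tests a bad arm and no earlier round was wrong. There are at most $m+1$ rounds, and at most $m$ are risky. Indeed, if the first $m$ rounds test bad arms and are not wrong, every good arm is still a candidate, so the lone candidate of round $m+1$ is good. The first wrong round is risky, and whether a round is risky is decided before it starts. By \eqref{eq:key},
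\[
P(\text{some round is wrong})\leq\delta_1\sum_jP(\text{round $j$ is risky})\leq m\delta_1 .
\]
Suppose no round is wrong. A good arm survives as before. Also $\beta_a\geq\beta-\epsilon$ if $a\geq-L$, and $\beta_b\leq\beta+\epsilon$ if $b\leq L$. If $a=-L-1$, then $l^*=-L$ is the only survivor and so is good. Together with \eqref{eq:order} this gives \eqref{eq:select}.
\end{proof}

The optimal offset in \cite{sk} is the largest $l$ with $\beta_l\geq\beta$. Condition \eqref{eq:select} relaxes each of the two inequalities defining it by $\epsilon$, and is the type of guarantee used in \cite{kk,gp}.

\subsection{Why a Single Good Arm Cannot Be Named}
Read literally, Theorem 1 of \cite{sk} promises one arm with $|\beta_l-\beta|\leq\epsilon$. We do not prove that statement, because it is false. For $L=1$ and $(\beta_{-1},\beta_0,\beta_1)=(1,\beta,0)$, PBS tests arm $0$ and stops with $-1$ or $1$ as its last candidate, and both are bad. A standard two-point argument shows that no other output rule helps, even when some arm meets the target exactly.

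\begin{prop}\label{no}
Let $L=1$. Say that a rule succeeds on an instance if it returns a good arm with probability at least $1-\delta$.
\begin{enumerate}
\item If $\delta<1/2$, no rule with a bounded number of pulls succeeds on all instances of Section~\ref{model}.
\item Fix $\beta=1/2$ and $\epsilon$. For all small enough $\delta$, no rule that pulls each arm at most $N=\lceil N_0\rceil$ times succeeds on all instances having an arm with $\beta_l=\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
1) For small $\eta>0$, take the means $(1,\beta+\epsilon,\beta-\epsilon-\eta)$ and $(1,\beta+\epsilon+\eta,\beta-\epsilon)$. The only good arm is $0$ in the first instance and $1$ in the second. A successful rule returns $0$ with probability at least $1-\delta$ in the first and at most $\delta$ in the second. This probability is a polynomial in the means, so letting $\eta\to0$ gives $1-\delta\leq\delta$, a contradiction.

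2) We may show the rule $N$ pulls of every arm. For $1/2+\epsilon<u<1$, take the means $(1,1/2,1-u)$ and $(1,u,1/2)$, whose only good arms are again $0$ and $1$. An outcome with $s$ ACKs on arm $0$ and $N-s$ on arm $1$ has probability $2^{-N}u^s(1-u)^{N-s}$ in both instances, and any answer to it fails in at least one. If the rule succeeds on both, the Cauchy--Schwarz inequality gives
\[
2\delta\geq2^{-N}\sum_{s=0}^N\binom Ns^2u^s(1-u)^{N-s}\geq\frac{(\sqrt u+\sqrt{1-u})^{2N}}{2^N(N+1)} .
\]
Put $\rho=\sqrt{1-4\epsilon^2}=e^{-D(1/2\pm\epsilon)}$, so that $\delta=k\rho^{N_0}\leq k\rho^{N-1}$. Letting $u\downarrow1/2+\epsilon$ yields $2k(N+1)\rho^{N-1}\geq((1+\rho)/2)^N$. Since $\rho<(1+\rho)/2$, this fails for large $N$, that is, for small $\delta$.
\end{proof}

\subsection{Switching between the Last Two Arms}
After exploration, \cite[Sec.~IV-B]{sk} alternates between two neighbouring offsets. A non-adaptive version of that idea recovers two-sided accuracy. Run the completed search. If only one arm survives, use it. Otherwise $\hb_a\geq\beta>\hb_b$, and there is a unique $\lambda\in[0,1)$ with
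\begin{align}
(1-\lambda)\hb_a+\lambda\hb_b=\beta. \label{eq:lambda}
\end{align}
Send each later packet on arm $b$ with probability $\lambda$, and on arm $a$ otherwise. Let $\mu$ be the resulting decoding probability, which is $(1-\lambda)\beta_a+\lambda\beta_b$ when two arms survive.

\begin{thm}\label{switch}
We have $P(|\mu-\beta|>\epsilon)\leq(\lfloor k\rfloor+2)\delta_1$. This is at most $\delta$ if $N$ satisfies \eqref{eq:N} with $\lfloor k\rfloor+2$ in place of $k$.
\end{thm}

\begin{proof}
No arm is tested twice, so we may draw $N$ outcomes of every arm in advance. This defines $\hb_l$ for all $l$.

Suppose that no round is wrong and $\mu<q=\beta-\epsilon$. A lone survivor would be good, so two arms survive and $\beta_a\geq q>\beta_b$. By \eqref{eq:order} there is only one index $c$ with $\beta_c\geq q>\beta_{c+1}$, and so $a=c$. Define $\theta\in[0,1]$ by $(1-\theta)\beta_c+\theta\beta_{c+1}=q$. Neither $c$ nor $\theta$ depends on the outcomes. From $\mu<q$ we get $\theta<\lambda$, and then \eqref{eq:lambda} and $\hb_a>\hb_b$ give
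\[
Z:=(1-\theta)\hb_c+\theta\hb_{c+1}>\beta .
\]

We bound the unconditional probability of this last event. Pairing the $i$-th outcomes of arms $c$ and $c+1$ writes $Z$ as the average of $N$ independent variables $Y_i\in[0,1]$ with mean $q$. Take $x,y$ as in \eqref{eq:key}. Following Hoeffding \cite{hoeffding}, use $x^ty^{1-t}\leq tx+(1-t)y$ for $t\in[0,1]$ to get $\E[x^{Y_i}y^{1-Y_i}]\leq1$. Hence $\E[(x^Zy^{1-Z})^N]\leq1$, and Markov's inequality gives $P(Z>\beta)\leq e^{-ND(q)}\leq\delta_1$.

If no round is wrong and $\mu>q=\beta+\epsilon$, use instead the index $c$ with $\beta_c>q\geq\beta_{c+1}$. Now $\theta>\lambda$ and $Z<\beta$, which has probability at most $\delta_1$ by the same computation. Adding the bound of Corollary~\ref{select} completes the proof.
\end{proof}

For the example in \cite{sk}, with $L=3$, $\beta=0.9$ and $\epsilon=\delta=0.05$, the smaller exponent is $D(0.85)\approx0.010896$. Formula \eqref{eq:N} asks for $370$ packets per round, and Theorem~\ref{switch} asks for $403$.

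\section{Other Approaches for Proving the Guarantee}\label{other}
\subsection{Large Deviation Approach}
The proof in \cite{sk} takes two binomial tail bounds as given. Their usual derivations, by moment generating functions or by Chv\'atal's method, introduce a parameter and optimize it by calculus \cite[Secs.~3.1--3.2]{mulzer}. The proof also needs each binomial tail to be monotone in the success probability. Line \eqref{eq:key} replaces all of these steps. The independence of errors across rounds, which \cite{sk} invokes, is not needed.

\subsection{Likelihood Ratio Approach}
The argument of \cite{chen,mmr}, as presented in \cite[Sec.~3.4]{mulzer}, already avoids the optimization. It compares $\beta$ with the true mean and bounds the upper tail by $e^{-ND(\beta_l)}$. To reach Theorem~\ref{main} from there, one reflects to get the lower tail, sets aside the means $0$ and $1$ where the ratio is undefined, and proves that $D$ is monotone on each side of $\beta$. With the ratio taken at $q$, these three steps reduce to the sign of $x-y$.

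The saving over this second route is modest, and the mechanism is the same: up to a constant factor, $W$ is Chernoff's exponential with the parameter that is optimal for $q$. Some estimate of this kind is unavoidable, since for $L=1$ Theorem~\ref{main} is itself an exponential bound on binomial tails.

\section{Conclusions and Future Work}
The sample size of \cite{sk} follows from comparing an arithmetic and a geometric mean of two weights. With that sample size and probability at least $1-\delta$, the completed search ends with at most two adjacent offsets, one of which is within $\epsilon$ of the target. It is not always possible to tell which one, but switching between them attains the tolerance once $k$ is replaced by $\lfloor k\rfloor+2$ inside the logarithm. We have not determined whether switching also works without that replacement.

\end{document}
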